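# A SHORT SELF-CONTAINED EXISTENCE PROOF FOR GENERALIZED QUASIVARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, at full strength, of B. T. Hung's existence theorem for generalized quasivariational inequality problems on a compact convex set, with a constraint mapping that has open fibres and under his closedness and KKM-type assumptions. The proof uses one open cover and one integral identity. It does not assume the theorems of Fan–Browder, KKM, Brouwer or Sperner. A planar example shows that Hung's variant for lower semicontinuous constraints is false as stated. We prove that variant under two stronger closedness assumptions.

**Key words:** Quasivariational inequality problems, variational relation problems, multivalued mappings, open fibres, fixed points.

**AMS Mathematics classification:** 49J40, 49J53, 47H10.

## 1 Introduction

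Let $X,Z$ be real Hausdorff locally convex spaces, let $Y$ be a real topological vector space, and let $C\subseteq Y$ be a pointed cone. Fix a continuous linear functional $\xi$ on $Y$ that is positive on $C\setminus\{0\}$. The data consist of nonempty sets $D\subseteq X$ and $K\subseteq Z$, mappings $P_1,P_2:D\to2^D$ and $Q:D\times D\to2^K$ with nonempty values, and a mapping $F:K\times D\times D\to2^Y$ with nonempty compact values. Let $\varphi$ be one of the two functions

$$\varphi(y,t,x)=\max_{z\in F(y,t,x)}\langle\xi,z\rangle,\qquad \varphi(y,t,x)=\min_{z\in F(y,t,x)}\langle\xi,z\rangle .$$

We study the following problem.

(QVI) Find $\bar x\in D$ with $\bar x\in P_1(\bar x)$ and

$$\varphi(y,\bar x,\bar x)\le\varphi(y,t,\bar x)\quad\text{whenever } t\in P_2(\bar x),\ y\in Q(t,\bar x).$$

The two choices of $\varphi$ give the problems $(A_\xi)$ and $(B_\xi)$ of Hung [7]. For $t\in D$ put

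$$\Gamma^t:=\{x\in D:\varphi(y,x,x)\le\varphi(y,t,x)\text{ for all }y\in Q(t,x)\},$$

and let $W:=\{x\in D:x\in P_1(x)\}$. A solution is then a point $\bar x\in W$ that belongs to $\Gamma^t$ for every $t\in P_2(\bar x)$.

The main existence theorem of [7] is its Theorem 3.2, and its Theorem 3.11 is the counterpart for $(B_\xi)$. The proof there convexifies two multivalued mappings, joins them in a mapping defined by cases, and applies the Fan–Browder theorem [3]. The shortest earlier argument known to us is that of Luc [10] for variational relation problems, a reduction to the KKM–Fan lemma [6]. If that lemma is granted, the reduction takes only a few lines. But on a compact convex set the lemma is precisely the case $P_1\equiv P_2\equiv D$ of the theorem, so it contains the difficulty. Written out in full, either proof has three layers: Brouwer's theorem or Sperner's lemma, a theorem on multivalued mappings, and the reduction.

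Our aim is to simplify the complete argument. It consists of Lemma 2.1 and Proposition 3.1 below. If (QVI) has no solution, an explicit formula gives a continuous map of $\mathbb R^n$ that has no fixed point and is constant outside a bounded set. The change of variables formula rules out such a map. No triangulation, retraction, boundary integral, convexified mapping or multivalued fixed point theorem is needed.

The ideas we combine have the following sources. The sets in our cover are the complements of Luc's sets [10]. Passing from a finite cover to a continuous map is Browder's method [3], and normalized distances are a familiar way to derive the KKM lemma from Brouwer's theorem (see [2]). Lemma 2.1 is a form of Brouwer's theorem. Deriving it from a change of variables formula for noninjective maps follows Báez-Duarte [1] and Lax [9]. We obtain that formula, without differential forms or cofactor identities, by applying the polynomial device of Milnor [11] and Rogers [12] (see also Krylov [8]) to polynomial test functions.

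Theorems 3.4 and 3.12 of [7] state that the open fibres of $P_2$ can be replaced by lower semicontinuity. Example 3.4 disproves these statements. Theorem 3.6 recovers their conclusion when both $P_1$ and $t\mapsto\Gamma^t$ have closed graphs.

## 2 Preliminaries

The *fibres* of a mapping $P:D\to2^D$ are the sets $P^{-1}(t)=\{x\in D:t\in P(x)\}$. We call $P$ *lower semicontinuous* if $\{x\in D:P(x)\cap O\ne\emptyset\}$ is open for each open set $O$. Subsets of $D$ carry the relative topology, and $\operatorname{co}$ denotes the convex hull. In $\mathbb R^n$ we use the Euclidean distance, with $\operatorname{dist}(u,\emptyset)=+\infty$.

**Lemma 2.1.** *A continuous map $f:\mathbb R^n\to\mathbb R^n$ that is constant outside a bounded set has a fixed point.*

**Proof.** After moving the origin, we may assume that the constant is $0$. Mollifying $f$ gives smooth maps that converge uniformly to $f$ and vanish outside one closed ball $B$ centred at $0$. Any cluster point of fixed points of these maps is fixed by $f$. So it suffices to find a fixed point in $B$ when $f$ is smooth and vanishes outside $B$.

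Put $g_s(u)=u-sf(u)$. For small $|s|$ the map $sf$ is a contraction, so $g_s$ is a bijection of $\mathbb R^n$ with positive Jacobian. Being the identity outside $B$, it maps $B$ onto $B$. The usual change of variables formula then gives, for each polynomial $p$ on $\mathbb R^n$,

$$\int_B p(g_s(u))\,\det g_s'(u)\,du=\int_B p(v)\,dv. \tag{2.1}$$

The left side is a polynomial in $s$, so (2.1) also holds for $s=1$. By Weierstrass approximation on the compact set $B\cup g_1(B)$, it holds for $s=1$ and every continuous $p$.

Take $p=\operatorname{dist}(\cdot,g_1(B))$. The left side is zero, so $p$ vanishes on $B$. In particular $0\in g_1(B)$, that is, $u=f(u)$ for some $u\in B$. □

## 3 Existence of solutions for generalized quasivariational inequality problems

We begin with a statement in which $W$ and $\Gamma^t$ are arbitrary closed sets.

**Proposition 3.1.** *Let $D$ be a nonempty compact convex subset of a real topological vector space, let $W$ and $\Gamma^t$ $(t\in D)$ be closed subsets of $D$, and let $P:D\to2^D$. Assume that:*

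(a) *$P$ has nonempty values and open fibres;*

(b) *$x\in\operatorname{co}P(x)$ implies $x\in W$;*

(c) *$\operatorname{co}T\subseteq\bigcup_{t\in T}\Gamma^t$ for every nonempty finite set $T\subseteq D$.*

*Then some $\bar x\in W$ belongs to $\Gamma^t$ for every $t\in P(\bar x)$.*

**Proof.** Suppose not. Then the open sets

$$U_t:=P^{-1}(t)\setminus(W\cap\Gamma^t),\qquad t\in D,$$

cover $D$. Indeed, a point $x\notin W$ lies in $U_t$ for any $t\in P(x)$, and a point $x\in W$ lies in some $U_t$ by our supposition. Choose a finite subcover $U_{t_1},\dots,U_{t_n}$ and let $\Delta=\{\lambda\in\mathbb R^n_+:\sum_k\lambda_k=1\}$. The compact sets

$$E_i:=\Big\{\lambda\in\Delta:\sum_k\lambda_kt_k\notin U_{t_i}\Big\},\qquad i=1,\dots,n,$$

have no common point. Hence the formulas

$$d_i:=\min\{1,\operatorname{dist}(\cdot,E_i)\},\qquad f:=\frac{(d_1,\dots,d_n)}{d_1+\dots+d_n}$$

define a continuous map $f:\mathbb R^n\to\Delta$. It equals $(1/n,\dots,1/n)$ outside a bounded set, so by Lemma 2.1 it has a fixed point $\lambda\in\Delta$.

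Put $x=\sum_k\lambda_kt_k$ and $T=\{t_i:\lambda_i>0\}$. If $\lambda_i>0$, then $d_i(\lambda)>0$ and so $\lambda\notin E_i$. Thus $x\in U_t$ for every $t\in T$. In particular $x\in\operatorname{co}T\subseteq\operatorname{co}P(x)$. Now (b) and (c) give $x\in W\cap\Gamma^t$ for some $t\in T$, which contradicts $x\in U_t$. □

From now on, $W$ and $\Gamma^t$ are the sets defined in Section 1. The next result is Theorems 3.2 and 3.11 of [7].

**Theorem 3.2.** *In the setting of Section 1, let $D$ be compact and convex. Assume that:*

(i) *$W$ is closed;*

(ii) *$P_2$ has nonempty values and open fibres, and $\operatorname{co}P_2(x)\subseteq P_1(x)$ for every $x\in D$;*

(iii) *$\Gamma^t$ is closed for every $t\in D$;*

(iv) *whenever $t_1,\dots,t_n\in D$ and $x\in\operatorname{co}\{t_1,\dots,t_n\}$, we have $x\in\Gamma^{t_j}$ for some $j$.*

*Then* (QVI) *has a solution.*

**Proof.** Apply Proposition 3.1 with $P=P_2$. Condition (b) follows from $\operatorname{co}P_2(x)\subseteq P_1(x)$, and (c) is (iv). □

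**Remark 3.3.** The hypothesis $W\ne\emptyset$ made in [7] is not needed. Proposition 3.1 of [7] follows in the same way, with its sets $B_t$ in place of $\Gamma^t$. A reader who takes Brouwer's theorem for granted can omit Lemma 2.1, since the map $f$ above sends $\Delta$ into itself.

The next example shows that open fibres cannot be replaced by lower semicontinuity, even if $P_1=P_2$ is continuous with compact convex values.

**Example 3.4.** Take $X=\mathbb R^2$, $Y=Z=\mathbb R$, $C=\mathbb R_+$, $\xi=1$, $K=\{0\}$, $Q\equiv K$ and

$$D=[-1,1]\times[0,1],\qquad P_1(a,b)=P_2(a,b)=\{2b-1\}\times[0,1].$$

Let $\theta(x)\in[0,\pi]$ be the polar angle of $x\in D\setminus\{0\}$, let $\theta(0)=0$, and put $F(y,t,x)=\{\theta(t)\}$. Both choices of $\varphi$ give the same problem.

The set $W=\{(a,b)\in D:a=2b-1\}$ is nonempty and closed. Each set $\Gamma^t=\{x\in D:\theta(x)\le\theta(t)\}$ is the intersection of $D$ with a closed convex sector, possibly a ray. This gives (iii). If $t_j$ has the largest angle among $t_1,\dots,t_n$, then $\Gamma^{t_j}$ contains all these points and hence their convex hull. This gives (iv).

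A solution $(a,b)$ must satisfy $a=2b-1$ and minimize $\theta$ on $\{a\}\times[0,1]$. If $a\ge0$, the only minimizer is $(a,0)$, so $b=0$ and $a=-1$. If $a<0$, the only minimizer is $(a,1)$, so $b=1$ and $a=1$. Both cases are impossible, and (QVI) has no solution.

**Remark 3.5.** The example satisfies all hypotheses of Theorems 3.4 and 3.12 of [7]. It also satisfies those of Corollary 3.8 there, because the sets $\{t\in D:\theta(t)<\theta(x)\}$ are convex. The proof of Theorem 3.4 in [7] asserts that certain sets $A_U$ shrink with the neighbourhood $U$. However, the condition $N(x)\cap P_{2U}(x)=\emptyset$ in their definition becomes weaker as $U$ shrinks.

The enlargement of $P_2$ used in [7] does work under stronger closedness assumptions. Assumptions of this kind are standard for quasi-equilibrium problems (see [4], [5]).

**Theorem 3.6.** *In the setting of Section 1, let $D$ be compact and convex. Assume condition* (iv) *of Theorem 3.2 and that:*

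(i') *$P_1$ has a closed graph;*

(ii') *$P_2$ is lower semicontinuous with nonempty values, and $\operatorname{co}P_2(x)\subseteq P_1(x)$ for every $x\in D$;*

(iii') *the set $\{(t,x)\in D\times D:x\in\Gamma^t\}$ is closed.*

*Then* (QVI) *has a solution.*

**Proof.** For each open convex neighbourhood $V$ of $0$ in $X$, put

$$P_V(x)=(P_2(x)+V)\cap D,\qquad W_V=\{x\in D:x\in P_1(x)+\operatorname{cl}V\}.$$

The fibres $P_V^{-1}(t)=\{x\in D:P_2(x)\cap(t-V)\ne\emptyset\}$ are open, and

$$P_2(x)\subseteq P_V(x)\subseteq\operatorname{co}P_V(x)\subseteq P_1(x)+V.$$

The set $W_V$ is closed, being a projection of the compact set $\{(x,p)\in D\times D:p\in P_1(x),\ x-p\in\operatorname{cl}V\}$. Proposition 3.1, applied to $P_V$ and $W_V$, gives $x_V\in D$ and $p_V\in P_1(x_V)$ such that

$$x_V-p_V\in\operatorname{cl}V\quad\text{and}\quad x_V\in\Gamma^t\ \text{ for all }t\in P_2(x_V). \tag{3.1}$$

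Direct the neighbourhoods by reverse inclusion and pass to a subnet along which $x_V\to\bar x\in D$. Then $p_V\to\bar x$, so $\bar x\in P_1(\bar x)$ by (i').

Suppose that $\bar x\notin\Gamma^t$ for some $t\in P_2(\bar x)$. By (iii'), there are open sets $O\ni t$ and $O'\ni\bar x$ such that $x\notin\Gamma^{t'}$ for all $(t',x)\in O\times O'$. Eventually $x_V\in O'$ and, by lower semicontinuity, $P_2(x_V)$ meets $O$. This contradicts (3.1), so $\bar x$ solves (QVI). □
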